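\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OO}{\Omega}
\newcommand{\OOO}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{spt}
\DeclareMathOperator{\ddiv}{div}

\title[Mather's graph theorem with state constraints]{Mather's graph theorem and first-order Mean Field Games with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which part of Mather's Lipschitz graph theorem survives a state constraint. The domain is bounded and $C^2$. The Lagrangian is $C^2$, with velocity Hessian between two positive constants, and need not be reversible. We prove that on the Aubry set the tangential momentum and the signed square of the normal velocity are Lipschitz up to the boundary. The velocity itself is Lipschitz for the distance $|x-y|+|\sqrt{\delta(x)}-\sqrt{\delta(y)}|$, where $\delta$ is the distance to the boundary. The square root can be dropped from the underlying crossing lemma if and only if the boundary is convex for the Euler--Lagrange flow. It is attained on the Mather set of a smooth example in every dimension $d\geq2$. For couplings bounded in $C^2$, the estimates apply to the drift of constrained mean field games, both in the ergodic case and at interior times of a finite horizon.

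\textit{2020 Mathematics Subject Classification: 37J51; 35F21; 49L25; 49N60; 49N80.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean Field Games (MFG), which originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, model equilibria among a continuum of optimizing agents. When the agents are deterministic and must remain in the closure of a bounded domain $\OO\subset\R^d$, stationary equilibria are described by the system
\begin{equation}\label{eq:MFG}
\begin{cases}
H(x,Du)=F(x,m)+c & \text{in } \OOO,\\
\ddiv\big(m\,D_pH(x,Du)\big)=0 & \text{in } \OOO,\\
\int_{\OOO}m(dx)=1.
\end{cases}
\end{equation}
The measure $m$ may be singular and may charge $\partial\OO$. One therefore needs pointwise information on the drift $V=D_pH(x,Du)$ on its support.

On the torus this information comes from weak KAM theory, see Cardaliaguet \cite{Car}. There $m$ is a projected Mather measure, and Mather's graph theorem \cite{Mat} says that $V$ is Lipschitz on $\supp(m)$. That theorem rests on a crossing lemma for pairs of minimizers, known in optimal transport as the Monge--Mather shortening principle \cite[Chapter 8]{Vil}. Fathi \cite{Fat} derives it from quadratic upper bounds for the action, that is, from linear semiconcavity.

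Let us review the constrained case. Constrained viscosity solutions are due to Soner \cite{Son}, and the ergodic problem was solved by Mitake \cite{Mit}. Ishii, Mitake and Tran \cite{IMT} obtained Mather measures by duality. Constrained MFG equilibria were introduced by Cannarsa and Capuani \cite{CC}. Cannarsa, Capuani and Cardaliaguet \cite{CCC1,CCC2} proved that minimizers are $C^{1,1}$, that the value function is semiconcave with a remainder of order $|h|^{3/2}$, and that the drift is continuous. Albano, Basco and Cannarsa \cite{ABC} showed that the exponent $3/2$ is optimal; see \cite{ACS,MN} for recent work on this fractional regularity. Inserted in Fathi's argument, a remainder of order $|h|^{3/2}$ gives a $\frac12$-H\"older bound for every component of $V$.

Cannarsa, Cheng, Mendico and Wang \cite{CCMW} developed a weak KAM approach to \eqref{eq:MFG}. They proved fractional semiconcavity of $u$, constructed its tangential gradient along calibrated curves, and showed that the gradient is Lipschitz on the Mather set. In their setting the Lagrangian $L$ is reversible and $L(\cdot,0)$ attains its global minimum in $\OOO$. The Mather set then consists of rest points on which the boundary exerts no force. This suggests a question: \emph{what remains Lipschitz when the orbits of the Mather set move and lean on the boundary?}

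Since the exponent $3/2$ is optimal, one might expect that nothing does. We show that only one scalar quantity loses Lipschitz regularity, and only in one direction. Let $\partial\OO$ and $L$ be of class $C^2$, with $D^2_{vv}L$ between two positive constants. Near $\partial\OO$, let $\delta$ be the distance to the boundary, $n=D\delta$, and $D^\tau u=Du-\la Du,n\ra n$. Our main result (Theorem~\ref{thm:graph}) is that, for all $x,y$ in the projected Aubry set,
\begin{align}
|D^\tau u(x)-D^\tau u(y)|&\leq C|x-y|,\label{eq:i1}\\
|V(x)-V(y)|&\leq C\Big(|x-y|+\big|\sqrt{\delta(x)}-\sqrt{\delta(y)}\big|\Big).\label{eq:i2}
\end{align}
In \eqref{eq:i1} the two points may lie at different distances from the boundary. By \eqref{eq:i2}, $V$ is uniformly Lipschitz on the hypersurfaces parallel to $\partial\OO$. Moreover, $|\la V,n\ra|\la V,n\ra$ is Lipschitz. Thus Mather's theorem holds up to the boundary if a velocity is described by its tangential momentum and the signed square of its normal component. We have not found these estimates in the literature, even for geodesics around an obstacle.

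The estimates follow from a constrained crossing lemma (Theorem~\ref{thm:cross}). Semiconcavity is proved by perturbing one curve, whereas our proof uses the relative position of two. The higher curve feels no reaction from the boundary, and the lower one shows that there is room beneath it. We make this quantitative by a differential inequality that uses only the sign of the reaction. A one-sided Jacobi inequality for geodesics with obstacles goes back to Alexander, Berg and Bishop \cite{ABB}, who also studied the branching of such geodesics. Our variations adapt the tent-shaped ones of \cite{CCC2,CCMW}, with separate time scales for the tangential and normal directions.

We also identify when the square root is needed. For autonomous Lagrangians, it can be removed from the crossing lemma if and only if $\partial\OO$ is convex for the Euler--Lagrange flow (Theorem~\ref{thm:dich}). For each $d\geq2$ there are smooth data for which $\la V,n\ra=\sqrt{2\delta}$ on a normal segment of the projected Mather set (Theorem~\ref{thm:example}). Finally, for continuous couplings bounded in $C^2$, we solve \eqref{eq:MFG} without reversibility and with a drift satisfying \eqref{eq:i1}--\eqref{eq:i2}. The same estimates hold for finite horizon equilibria away from the initial and final times.

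Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:cross} proves the crossing lemma. The graph theorem and its optimality are the subject of Section~\ref{sec:graph}. Section~\ref{sec:mfg} treats mean field games. The necessary conditions that we use are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The following conventions and assumptions are in force everywhere.
\begin{itemize}
\item $\OO\subset\R^d$ is bounded, open and connected, with $C^2$ boundary. A curve is \emph{admissible} if it is absolutely continuous with values in $\OOO$.

\item We fix a small $\rho>0$ and a function $\delta\in C^2(\R^d)$ with bounded derivatives, positive in $\OO$ and negative outside $\OOO$. It equals the signed distance to $\partial\OO$ on the \emph{collar} $\{|\delta|<4\rho\}$. We put $n=D\delta$ and $P=I-n\otimes n$. Within the collar, $|n|=1$ and $\delta(x+sn(x))=\delta(x)+s$.

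\item $L\in C^2(\R^d\times\R^d)$ satisfies, for some $\alpha\geq1$,
\begin{equation}\tag{\textbf{L}}\label{L}
\alpha^{-1}I\leq D^2_{vv}L\leq\alpha I .
\end{equation}
Then $H(x,p)=\sup_v\{\la p,v\ra-L(x,v)\}$ is $C^2$, and $D^2_{pp}H$ obeys the same bounds.

\item For $x,y\in\OOO$ and $v\in\R^d$ we set
\begin{align*}
d_*(x,y)&=|x-y|+\big|\sqrt{\delta(x)}-\sqrt{\delta(y)}\big|,\\
\Phi(x,v)&=P(x)D_vL(x,v)+|\la v,n(x)\ra|\,\la v,n(x)\ra\,n(x).
\end{align*}
In the collar, $\Phi(x,\cdot)$ is a homeomorphism of $\R^d$. Indeed, its normal part determines $\la v,n(x)\ra$, and its tangential part is the Legendre map of $L(x,\cdot)$ restricted to the corresponding affine hyperplane.

\item Differentiability of a function $u$ on $\OOO$ is understood relative to $\OOO$, and $D^\tau u=P\,Du$.

\item $\PP(X)$ is the set of Borel probability measures on $X$, with the narrow topology, and $\pi(x,v)=x$.
\end{itemize}

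\subsection{Constrained minimizers}\label{sub:min}
Fix $T,M>0$. Let $f$ be continuous on $[-T,T]\times\R^d$ and $C^2$ in $x$, with $|D_xf|+\|D^2_{xx}f\|\leq M$. Put $\ell(t,x,v)=L(x,v)+f(t,x)$. We write $\mathbb A(\gamma)=\int\ell(t,\gamma,\dot\gamma)\,dt$ for the action, and $A_{s,t}(x,y)$ for its infimum over admissible curves on $[s,t]$ from $x$ to $y$.

A \emph{minimizer} is an $M$-Lipschitz admissible curve on $[-T,T]$ with least action for its endpoints. Its \emph{height} is $z=\delta\circ\gamma$ and its \emph{momentum} is $p=D_vL(\gamma,\dot\gamma)$. Here and in Section~\ref{sec:cross}, all constants, including those implicit in $O(\cdot)$, depend only on $\OO$, $L$, $M$ and $T$.

\begin{proposition}[Necessary conditions]\label{prop:nc}
Every minimizer is $C^{1,1}$, with $|\ddot\gamma|\leq C$. There is a measurable function $\lambda$, called the reaction, such that almost everywhere
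\begin{equation}\label{eq:EL}
\dot p=D_x\ell(t,\gamma,\dot\gamma)-\lambda\,n(\gamma),\qquad 0\leq\lambda\leq C,\qquad \lambda z=0 .
\end{equation}
On $[-T/2,T/2]$ one has $|\dot z|\leq C\sqrt z$, and $\sqrt z$ is $C$-Lipschitz.
\end{proposition}

For a free endpoint and Lipschitz dependence on time, conditions of this kind are proved in \cite{CCC1}. Appendix~\ref{app} gives a direct proof of the version above.

\subsection{Weak KAM theory with state constraints}\label{sub:wkam}
Let $f=0$. We use the following result, see \cite{Mit} and \cite[Section 3.1]{CCMW}. There is exactly one constant $c$ for which $H(x,Du)=c$ has a constrained viscosity solution, that is, a function $u\in C(\OOO)$ which is a subsolution in $\OO$ and a supersolution on $\OOO$. These solutions are characterized by
\begin{equation}\label{eq:LO}
u(x)=\inf_{y\in\OOO}\{u(y)+A_{0,t}(y,x)\}+ct,\qquad x\in\OOO,\ t>0 .
\end{equation}

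A function $u$ on $\OOO$ is \emph{dominated} if every admissible curve satisfies
\[
u(\gamma(t))-u(\gamma(s))\leq\int_s^t\big(L(\gamma,\dot\gamma)+c\big)\,dt',\qquad s<t .
\]
The curve is \emph{calibrated} if equality always holds. Solutions of \eqref{eq:LO} are dominated.

Any two points $x,y\in\OOO$ are joined by an admissible curve of length at most $C|x-y|$, so dominated functions are equi-Lipschitz. Along a calibrated curve $L(\gamma,\dot\gamma)+c\leq\operatorname{Lip}(u)|\dot\gamma|$. Hence, by \eqref{L}, calibrated curves are $M$-Lipschitz with $M=M(\OO,L)$.

\begin{definition}[Aubry set]
For a dominated function $u$, let
\[
\tilde\II(u)=\{(\gamma(0),\dot\gamma(0)):\ \gamma:\R\to\OOO\text{ is calibrated}\},\qquad\II(u)=\pi(\tilde\II(u)).
\]
As in \cite{Fat}, the \emph{Aubry set} is the intersection of all the sets $\tilde\II(u)$.
\end{definition}

These sets are compact, by Proposition~\ref{prop:nc} and Ascoli's theorem.

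\begin{definition}[Mather measures]
A measure $\mu\in\PP(\OOO\times\R^d)$ is \emph{closed} if $\int|v|^2d\mu<\infty$ and $\int\la D\varphi(x),v\ra\,d\mu=0$ for all $\varphi\in C^1(\R^d)$. A \emph{Mather measure} is a closed measure that minimizes $\int L\,d\mu$. The \emph{Mather set} is the closure of the union of the supports of such measures.
\end{definition}

\section{The crossing lemma with state constraints}\label{sec:cross}

\subsection{Optimal pairs}
We work in the setting of Section~\ref{sub:min}.

\begin{definition}[Optimal pairs]
Two minimizers $\gamma_1,\gamma_2$ form an \emph{optimal pair} if
\[
\mathbb A(\gamma_1)+\mathbb A(\gamma_2)\leq A_{-T,T}(\gamma_1(-T),\gamma_2(T))+A_{-T,T}(\gamma_2(-T),\gamma_1(T)).
\]
\end{definition}

\begin{theorem}[Crossing lemma]\label{thm:cross}
Let $\gamma_1,\gamma_2$ be an optimal pair, and put $x_i=\gamma_i(0)$ and $v_i=\dot\gamma_i(0)$. Then
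\begin{itemize}
\item[(i)] $|P(x_1)D_vL(x_1,v_1)-P(x_2)D_vL(x_2,v_2)|\leq C|x_1-x_2|$;
\item[(ii)] $|v_1-v_2|\leq C\,d_*(x_1,x_2)$;
\item[(iii)] $|\Phi(x_1,v_1)-\Phi(x_2,v_2)|\leq C|x_1-x_2|$;
\item[(iv)] if both reactions vanish, then $|v_1-v_2|\leq C|x_1-x_2|$.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. By concatenation, an optimal pair remains optimal on any subinterval. Therefore an estimate proved at time $0$ for all optimal pairs also holds at every time $|s|\leq T/2$.

\subsection{Variations of a minimizer}
Let $\gamma$ be a minimizer, $|s|\leq T/2$ and $x=\gamma(s)$. For $y\in\OOO$, define the \emph{excesses} at time $s$ by
\begin{align*}
e^-(y)&=A_{-T,s}(\gamma(-T),y)-\mathbb A(\gamma|_{[-T,s]})-\la p(s),y-x\ra,\\
e^+(y)&=A_{s,T}(y,\gamma(T))-\mathbb A(\gamma|_{[s,T]})+\la p(s),y-x\ra .
\end{align*}

\begin{lemma}[Cost of a variation]\label{lem:var}
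There are constants $\eps_0>0$ and $\tau\in(0,T/4]$ with the following properties. Let $y\in\OOO$ with $|y-x|\leq\eps_0$, and let $\theta=\delta(y)-\delta(x)$.
\begin{itemize}
\item[(i)] If $\delta(x)\geq\rho$, or if $\theta=0$, then $e^\pm(y)\leq C|y-x|^2$.
\item[(ii)] Let $0<r\leq\tau$, $I^+=(s,s+r)$ and $I^-=(s-r,s)$. For either choice of sign, if $z(t)+\theta(1-|t-s|/r)\geq0$ on $I^\pm$, then
\[
e^\pm(y)\leq C\Big(|y-x|^2+\frac{\theta^2}{r}\Big)+|\theta|\int_{I^\pm}\lambda\,dt .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The two signs are symmetric, so we treat $e^+$. Let $\xi$ be Lipschitz on $[s,s+\tau]$, with $\xi(s)=y-x$, $\xi(s+\tau)=0$ and $\gamma+\xi$ admissible. Expanding first in $v$, by \eqref{L}, and then in $x$, we find
\[
\ell(t,\gamma+\xi,\dot\gamma+\dot\xi)-\ell(t,\gamma,\dot\gamma)\leq\la D_x\ell,\xi\ra+\la p,\dot\xi\ra+C(|\xi|^2+|\dot\xi|^2).
\]
An integration by parts and \eqref{eq:EL} give
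\begin{equation}\label{eq:var}
e^+(y)\leq\int_s^{s+\tau}\Big(\lambda\la n(\gamma),\xi\ra+C(|\xi|^2+|\dot\xi|^2)\Big)dt .
\end{equation}

If $\delta(x)\geq\rho$, take $\xi=(1-\frac{t-s}\tau)(y-x)$. For small $\tau$ and $\eps_0$ this variation is admissible and $\lambda=0$ on $[s,s+\tau]$, so both claims hold.

Suppose that $\delta(x)<\rho$. The map
\[
\Psi(x')=P(x)(x'-x)+(\delta(x')-\delta(x))\,n(x)
\]
has bounded second derivatives and $D\Psi(x)=I$. It is thus a diffeomorphism on a ball of uniform radius about $x$, and its inverse has uniform $C^2$ bounds. Put
\[
g(t)=\theta\Big(1-\frac{t-s}r\Big)_+,\qquad \psi(t)=\Big(1-\frac{t-s}\tau\Big)P(x)(y-x)+g(t)\,n(x).
\]
For small $\tau$ and $\eps_0$ we may define $\xi$ by $\gamma+\xi=\Psi^{-1}(\Psi(\gamma)+\psi)$. Then $\xi$ has the required end values and $\delta(\gamma+\xi)=z+g\geq0$. Moreover,
\[
|\xi|\leq C|y-x|,\qquad|\dot\xi|\leq C(|y-x|+|\dot g|),\qquad\la n(\gamma),\xi\ra=g+O(|\xi|^2).
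\]
Now \eqref{eq:var} gives (ii). The remaining case of (i) is (ii) with $\theta=0$.
\end{proof}

\subsection{Relative motion of an optimal pair}
Fix an optimal pair, index the associated quantities by $i=1,2$, and set
\[
w=\gamma_1-\gamma_2,\qquad q=p_1-p_2,\qquad\zeta=z_1-z_2,\qquad\omega=\lambda_2-\lambda_1 .
\]
Join $\gamma_1(-T)$ to $\gamma_2(T)$ through a point $y$ at time $s$, and join $\gamma_2(-T)$ to $\gamma_1(T)$ through a point $y'$. Optimality of the pair gives
\begin{equation}\label{eq:exch}
\la q(s),y'-y\ra\leq e_1^-(y)+e_2^+(y)+e_2^-(y')+e_1^+(y'),\qquad y,y'\in\OOO .
\end{equation}

We first dispose of the classical case $\max_iz_i(0)\geq2\rho$, in which $|q(0)|\leq C|w(0)|$. Since $q$ is bounded, we may assume that $|w(0)|$ is small, so that $\min_i z_i(0)\geq\rho$, and that $q(0)\neq0$. Take $y=\gamma_1(0)$ and $y'=y+\sigma q(0)/|q(0)|$. By \eqref{eq:exch} and Lemma~\ref{lem:var}(i), $\sigma|q(0)|\leq C(\sigma^2+|w(0)|^2)$. Letting $\sigma\downarrow|w(0)|$ proves the bound. It implies Theorem~\ref{thm:cross} and Propositions~\ref{prop:tan} and~\ref{prop:level} below in this case.

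We may therefore assume that $z_1(0),z_2(0)<2\rho$. Decreasing $\tau$, we have $z_1,z_2<3\rho$ for $|t|\leq2\tau$. On this interval define
\[
N=\la q,n(\gamma_1)\ra,\qquad Q=P(\gamma_1)q,\qquad R=|w|+|Q| .
\]
From $\dot\gamma_i=D_pH(\gamma_i,p_i)$ and \eqref{eq:EL} we obtain
\begin{equation}\label{eq:rel}
\dot w=B(t)q+O(|w|),\qquad\dot q=\omega\,n(\gamma_1)+O(|w|+|q|),
\end{equation}
where $B(t)$ is an average of $D^2_{pp}H$. Also $\dot\zeta=\la n(\gamma_1),\dot w\ra+O(|w|)$. Let $a=\la B\,n(\gamma_1),n(\gamma_1)\ra\in[\alpha^{-1},\alpha]$. It follows that, for a constant $K\geq1$ independent of $\tau$,
\begin{equation}\label{eq:sys}
\begin{aligned}
|\dot N-\omega|&\leq K(|N|+R), &\qquad |\dot w|+|\dot Q|&\leq K(|N|+R),\\
|\dot\zeta/a-N|&\leq KR, & \omega\,\zeta&\geq0 .
\end{aligned}
\end{equation}
The last inequality holds because the higher curve does not touch $\partial\OO$. We decrease $\tau$ once more, so that $\tau\leq(1+2K)^{-2}$.

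The term $\omega$ need not be small when the curves are close, so \eqref{eq:sys} does not give continuous dependence on the data. Its sign still gives a one-sided bound.

\begin{lemma}[One-sided control of the gap]\label{lem:gap}
Let $|s|\leq\tau$ and $0<|t-s|\leq\tau$.
\begin{itemize}
\item[(i)] One has $\zeta(t)\geq\zeta(s)-C\big(|N(s)|+R(s)\big)|t-s|$ whenever the right-hand side is positive.
\item[(ii)] If $\zeta(s)=0$ and $|N(s)|>2KR(s)$, then $\zeta(t)$ is nonzero and has the sign of $(t-s)N(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
System \eqref{eq:sys} is unchanged if we reverse the signs of $\zeta$, $N$ and $\omega$. It is also unchanged if we reverse time and the sign of $N$. So we may assume $t>s$ and, in (ii), $N(s)>0$, which gives $\dot\zeta(s)>0$. In (i) we have $\zeta(s)>0$. In both cases, let $(s,s')$ be the largest interval with $s'\leq s+\tau$ on which $\zeta>0$. On it, $\omega\geq0$.

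Put $\phi(t)=2K-K(t-s)/\tau\in[K,2K]$ and $Y=N-\phi R$. Since $|N|+R\leq|Y|+(1+2K)R$, we have almost everywhere on $(s,s')$
\[
\dot Y\geq-K(1+2K)(|N|+R)+\frac K\tau R\geq-K(1+2K)|Y| .
\]
As $K(1+2K)\tau\leq1$, Gronwall's lemma gives $Y\geq-3|Y(s)|$, and $Y>0$ if $Y(s)>0$. Finally, $\dot\zeta\geq a(N-KR)\geq aY$.

In case (i), integration proves the inequality on $[s,s']$. If $s'<s+\tau$, then $\zeta(s')=0$, so the right-hand side is nonpositive from $s'$ on. In case (ii), $\zeta$ is strictly increasing on $[s,s']$, and hence $s'=s+\tau$.
\end{proof}

\subsection{Lipschitz estimates}

\begin{proposition}[Tangential momentum]\label{prop:tan}
Every optimal pair satisfies Theorem~\ref{thm:cross}(i).
\end{proposition}

\begin{proof}
Label the curves so that $\zeta(0)\geq0$, and put $h=|w(0)|$ and $k=|Q(0)|$. We must prove that $k\leq Ch$. Suppose that $k>0$ and $h\leq\eps k$. We reach a contradiction for small $\eps$; the constants below do not depend on $\eps$. Note that $k\leq C$ and $\zeta(0)\leq Ch$.

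\smallskip\noindent\textbf{I. Choice of a time.}
We claim that there is a time $s$, with $|s|\leq\tau$, such that
\begin{equation}\label{eq:time}
|w(s)|\leq Ch,\qquad\tfrac12k\leq|Q(s)|\leq2k,\qquad0\leq\zeta(s)\leq Ch,
\end{equation}
and either $\zeta(s)=0$ or $|\dot\zeta(s)|\leq k$.

If this alternative holds at time $0$, take $s=0$. Otherwise move from $0$ in the direction in which $\zeta$ decreases, and stop at the first time $s$ at which it holds. Then $|s|\leq\zeta(0)/k\leq C\eps\leq\tau$. Between $0$ and $s$ the function $\zeta$ is monotone, so the integral of $|\dot\zeta|$ is at most $\zeta(0)$. By \eqref{eq:sys},
\[
|\dot w|+|\dot Q|\leq C(R+|\dot\zeta|).
\]
Gronwall's lemma gives $R\leq Ck$ between $0$ and $s$, and then
\[
|w(s)-w(0)|+|Q(s)-Q(0)|\leq C\big(k|s|+\zeta(0)\big)\leq Ch .
\]
This proves the claim.

\smallskip\noindent\textbf{II. Lowering the higher curve.}
Write $y_i=\gamma_i(s)$ and take excesses at time $s$. We claim that, if $y$ is close to $y_2$ and $\delta(y)=\delta(y_2)$, then
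\begin{equation}\label{eq:lower}
e_i^\pm(y)\leq C\big(|y-y_2|^2+hk\big),\qquad i=1,2 .
\end{equation}
If $i=2$, or if $\zeta(s)=0$, this follows from Lemma~\ref{lem:var}(i) and $h^2\leq hk$.

Otherwise $|\dot\zeta(s)|\leq k$, so $|N(s)|+R(s)\leq Ck$ by \eqref{eq:sys} and \eqref{eq:time}. Let $r=\zeta(s)/(C_1k)$, where $C_1$ is a sufficiently large constant. Then $r\leq C\eps\leq\tau$, and Lemma~\ref{lem:gap}(i) gives
\[
z_1(t)\geq\zeta(t)\geq\zeta(s)\Big(1-\frac{|t-s|}r\Big)>0\qquad\text{for }|t-s|<r .
\]
Thus $\lambda_1=0$ on this interval, and Lemma~\ref{lem:var}(ii) applies to $\gamma_1$ on both sides of $s$, with $\theta=-\zeta(s)$. Since $\theta^2/r=C_1k\,\zeta(s)\leq Chk$, we obtain \eqref{eq:lower}.

\smallskip\noindent\textbf{III. Exchange on a level set.}
Let $\sigma=\sqrt\eps\,k$ and $\tilde y=y_2+\sigma Q(s)/|Q(s)|$. As $Q(s)$ is orthogonal to $n(y_1)$, we have $\delta(\tilde y)-\delta(y_2)=O(\sigma h+\sigma^2)$. The point
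\[
y'=\tilde y+\big(\delta(y_2)-\delta(\tilde y)\big)\,n(\tilde y)
\]
satisfies $\delta(y')=\delta(y_2)$ and $|y'-y_2|\leq C\sigma$. Since $q$ is bounded,
\[
\la q(s),y'-y_2\ra\geq\tfrac12\sigma k-C(\sigma^2+h^2).
\]
Now \eqref{eq:exch} with $y=y_2$, together with \eqref{eq:lower}, gives $\sigma k\leq C(\sigma^2+hk)$. Hence $\sqrt\eps\leq C\eps$, which is false for small $\eps$.
\end{proof}

\begin{proposition}[Curves at equal height]\label{prop:level}
If an optimal pair has $\zeta(0)=0$, then $|q(0)|\leq C|w(0)|$.
\end{proposition}

\begin{proof}
We may assume that $h=|w(0)|$ is small. Proposition~\ref{prop:tan} gives $R(0)\leq Ch$, so it remains to bound $N(0)$ when $|N(0)|>2KR(0)$.

Suppose that $N(0)>0$. By Lemma~\ref{lem:gap}(ii), $\lambda_1=0$ on $(0,\tau)$ and $\lambda_2=0$ on $(-\tau,0)$. Take $y=\gamma_1(0)$ and $y'=y+\sigma n(y)$, with $\sigma>h$ small. Part (i) of Lemma~\ref{lem:var}, and part (ii) with $\theta=\sigma$ and $r=\tau$, give respectively
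\[
e_1^-(y)+e_2^+(y)\leq Ch^2,\qquad e_2^-(y')+e_1^+(y')\leq C\sigma^2 .
\]
By \eqref{eq:exch}, $N(0)\leq C\sigma$, and we let $\sigma\downarrow h$. If $N(0)<0$, then $\lambda_1=0$ on $(-\tau,0)$ and $\lambda_2=0$ on $(0,\tau)$, and we interchange $y$ and $y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Part (i) is Proposition~\ref{prop:tan}. Let $E=|w|+|q|$. We show that there is a constant $r_0\in(0,\tau]$ such that, for $0<r\leq r_0$,
\begin{equation}\label{eq:master}
E(0)\leq C\Big(|w(0)|+\frac{|\zeta(0)|}r+J_r\Big),\qquad J_r:=\int_{-r}^r|\omega|\,dt .
\end{equation}
There is $s\in[-r,r]$ with $\zeta(s)=0$ or $|\dot\zeta(s)|\leq|\zeta(0)|/r$. Indeed, if the second condition never holds, then $\zeta(-r)$ and $\zeta(r)$ have opposite signs. In the first case apply Proposition~\ref{prop:level} at time $s$. In the second, apply Proposition~\ref{prop:tan} at time $s$ and use \eqref{eq:sys}. Either way,
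\[
E(s)\leq C\big(|w(s)|+|\zeta(0)|/r\big).
\]
Let $\bar E=\max_{[-r,r]}E$. By \eqref{eq:rel} and Gronwall's lemma,
\[
\bar E\leq C(E(s)+J_r),\qquad |w(s)|\leq|w(0)|+Cr\bar E .
\]
For small $r_0$ the term $Cr\bar E$ can be absorbed, and \eqref{eq:master} follows. Since $|v_1-v_2|\leq CE(0)$, the choice $r=r_0$ proves (iv).

To prove (ii), put
\[
S=\sqrt{z_1(0)}+\sqrt{z_2(0)},\qquad\sigma=\big|\sqrt{z_1(0)}-\sqrt{z_2(0)}\big|,
\]
so that $|\zeta(0)|=S\sigma$. If $S=0$, use Proposition~\ref{prop:level}. Otherwise take $r=\eps_1S$. By Proposition~\ref{prop:nc}, we can fix the constant $\eps_1$ so that $r\leq r_0$ and $|\sqrt{z_i(t)}-\sqrt{z_i(0)}|<S/4$ for $|t|\leq r$. If both $\sqrt{z_i(0)}\geq S/4$, neither curve touches $\partial\OO$ for $|t|\leq r$, and $J_r=0$. If not, then $\sigma>S/2$ and $J_r\leq Cr\leq C\sigma$. In both cases \eqref{eq:master} gives (ii).

Finally, let $b_i=\la v_i,n(x_i)\ra=\dot z_i(0)$. Proposition~\ref{prop:nc} and (ii) yield
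\[
\big||b_1|b_1-|b_2|b_2\big|\leq(|b_1|+|b_2|)\,|b_1-b_2|\leq CS\big(|w(0)|+\sigma\big)\leq C|w(0)| .
\]
Together with (i), this proves (iii).
\end{proof}

\section{Aubry and Mather sets with state constraints}\label{sec:graph}

Throughout this section $f=0$.

\subsection{The graph theorem}

\begin{theorem}[Graph theorem]\label{thm:graph}
Let $u$ be dominated. Then $\tilde\II(u)$ is the graph of a map $V:\II(u)\to\R^d$. The function $u$ is differentiable at each $x\in\II(u)$, and $V(x)=D_pH(x,Du(x))$. There is $C=C(\OO,L)$ such that, for all $x,y\in\II(u)$,
\begin{equation}\label{eq:main}
\begin{aligned}
|D^\tau u(x)-D^\tau u(y)|&\leq C|x-y|,\\
|\Phi(x,V(x))-\Phi(y,V(y))|&\leq C|x-y|,\\
|V(x)-V(y)|&\leq C\,d_*(x,y).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Two calibrated curves form an optimal pair on $[-1,1]$. Indeed, the sum of the increments of $u$ does not change when their final points are exchanged. By Theorem~\ref{thm:cross}, it is then enough to prove that $Du(x)=p(0)$ when $\gamma$ is calibrated and $x=\gamma(0)$. Domination and calibration give
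\begin{equation}\label{eq:sand}
-e^+(y)\leq u(y)-u(x)-\la p(0),y-x\ra\leq e^-(y).
\end{equation}
If $x\in\OO$, use Lemma~\ref{lem:var}(ii) with a fixed $r$ such that $z>0$ on $[-r,r]$. If $x\in\partial\OO$, then $\theta\geq0$ and we use it with $r=|y-x|^{1/2}$. In both cases $e^\pm(y)\leq o(|y-x|)$ as $y\to x$.
\end{proof}

\begin{remark}
At $x\in\II(u)\cap\partial\OO$, the superdifferential of $u$ is the half-line $\{Du(x)+sn(x):s\geq0\}$. Hence $Du(x)$ is the vector denoted by $D^\tau u(x)+\lambda_+(x)\nu(x)$ in \cite{CCC2,CCMW}. The rest points considered in \cite{CCMW} have zero reaction, so the Lipschitz estimate of that paper corresponds to Theorem~\ref{thm:cross}(iv).
\end{remark}

The next statement shows that Theorem~\ref{thm:graph} applies to the Mather set. It is of a standard kind (compare \cite{Fat,IMT}), and we include a proof for the present setting.

\begin{proposition}[Support of Mather measures]\label{prop:mather}
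Mather measures exist and have action $-c$. Their supports lie in $\tilde\II(u)$ for every dominated $u$.
\end{proposition}

\begin{proof}
By Tonelli's theorem, \eqref{eq:LO} provides calibrated curves on arbitrarily long intervals. Their normalized occupation measures are supported in a fixed compact set. Any limit of them is closed and has action $-c$.

Now let $\mu$ be closed, let $m=\pi\sharp\mu$, and let $b(x)$ be the conditional mean of $v$ given $x$. Then $b\in L^2(m)$ and $\ddiv(bm)=0$ in $\R^d$. For each $T>1$, the superposition principle \cite[Theorem 8.2.1]{AGS} gives a probability measure $\eta$ on the solutions of $\dot\gamma=b(\gamma)$ on $[-T,T]$, all of whose time marginals equal $m$. Almost all these curves are admissible. By domination and Jensen's inequality,
\[
0=\int\frac{u(\gamma(T))-u(\gamma(-T))}{2T}\,d\eta\leq\int L(x,b(x))\,dm+c\leq\int L\,d\mu+c .
\]
So the minimal action is $-c$.

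If $\mu$ is a Mather measure, equality holds throughout. Then $\mu=(\mathrm{id},b)\sharp m$, and $\eta$-almost every curve is calibrated. By Fubini's theorem, $\mu$ is the law of $(\gamma(t),\dot\gamma(t))$ for some $|t|<1$. Thus $\mu$ is carried by the compact set of pairs $(\gamma(0),\dot\gamma(0))$ with $\gamma$ calibrated on $[1-T,T-1]$. By Ascoli's theorem, these sets decrease to $\tilde\II(u)$ as $T\to\infty$.
\end{proof}

\subsection{Optimality of the square root}
Put
\[
G(x,p)=\la n(x),D_pH(x,p)\ra,\qquad\kappa=\la D_xG,D_pH\ra-\la D_pG,D_xH\ra,
\]
and $a_0=\la D^2_{pp}H\,n,n\ra$. Along a solution of $\dot\gamma=D_pH$, $\dot p=-D_xH-\lambda n$, we have
\begin{equation}\label{eq:acc}
\dot z=G(\gamma,p),\qquad\ddot z=\kappa(\gamma,p)-a_0(\gamma,p)\,\lambda .
\end{equation}

\begin{definition}[Convexity for the Euler--Lagrange flow]
We say that $\partial\OO$ is \emph{$L$-convex} if $\kappa(x,p)\leq0$ whenever $x\in\partial\OO$ and $G(x,p)=0$.
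\end{definition}

For $L=\frac12|v|^2$, this is the usual convexity of $\OO$.

\begin{theorem}[Dichotomy for the crossing lemma]\label{thm:dich}
\leavevmode
\begin{itemize}
\item[(i)] If $\partial\OO$ is $L$-convex, then for all $M,T$ every optimal pair satisfies $|v_1-v_2|\leq C|x_1-x_2|$. In particular, $V$ is Lipschitz on $\II(u)$ for every dominated $u$.
\item[(ii)] Otherwise there are $M,T,C>0$ and, for all small $s>0$, optimal pairs $(\gamma^0,\gamma^s)$ such that
\[
|\gamma^s(0)-\gamma^0(0)|\leq Cs^2,\qquad|\dot\gamma^s(0)-\dot\gamma^0(0)|\geq s/C .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Almost everywhere on $\{z=0\}$ we have $\dot z=\ddot z=0$, so $a_0\lambda=\kappa\leq0$ there. Hence all reactions vanish, and Theorem~\ref{thm:cross}(iv) applies.

(ii) We extend the involute construction of \cite{ABC}. Choose $(x_0,p_0)$ with $x_0\in\partial\OO$, $G(x_0,p_0)=0$ and $\kappa_0=\kappa(x_0,p_0)>0$. For small $T$, Peano's theorem gives a solution $\gamma^0$ on $[-T,T]$ of
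\[
\dot\gamma=D_pH,\qquad\dot p=-D_xH-(\kappa/a_0)\,n,\qquad(\gamma,p)(0)=(x_0,p_0).
\]
By \eqref{eq:acc}, it stays on $\partial\OO$. Let $\gamma^s$ agree with $\gamma^0$ up to time $-s$ and follow the Hamiltonian flow afterwards. If $T$ is small, its height satisfies $\ddot z\geq\kappa_0/2$ for $t>-s$. So $\gamma^s$ is admissible and $\dot z(0)\geq\kappa_0s/2$. The accelerations are bounded, which gives the first inequality, and the second follows for small $s$.

It remains to check optimality. Each of these curves $\gamma$ satisfies \eqref{eq:EL}. Let $\gamma+\xi$ be admissible, with the same endpoints. Where $\lambda>0$ we have $\delta(\gamma+\xi)\geq0=\delta(\gamma)$, so $\lambda\la n(\gamma),\xi\ra\geq-C|\xi|^2$. Expanding as in Lemma~\ref{lem:var}, now with the lower bound in \eqref{L}, we obtain
\[
\mathbb A(\gamma+\xi)-\mathbb A(\gamma)\geq\int_{-T}^T\Big(\frac{|\dot\xi|^2}{4\alpha}-C|\xi|^2\Big)dt,
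\]
with $C$ independent of $s$ and of small $T$. By Poincar\'e's inequality, the right-hand side is nonnegative for small $T$. Finally, two minimizers with the same initial point always form an optimal pair.
\end{proof}

Part (ii) does not say that the Mather set itself is singular, since that set may be a single point. The next result shows that it can be.

\begin{theorem}[A branching Mather measure]\label{thm:example}
For every $d\geq2$ there are a smooth bounded domain $\OO\subset\R^d$, a smooth Lagrangian satisfying \eqref{L}, and a Mather measure $\bar\mu$ with the following properties.
\begin{itemize}
\item[(i)] The support of $\pi\sharp\bar\mu$ contains a normal segment issuing from $\partial\OO$, on which $\la V,n\ra=\sqrt{2\delta}$.
\item[(ii)] This support is the union of a continuum of distinct periodic solutions of $\dot x=V(x)$, all of which share an arc of $\partial\OO$.
\end{itemize}
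\end{theorem}

\begin{proof}
Use the coordinates $x=((1+z)\cos\vartheta,(1+z)\sin\vartheta,y)$, with $z>-1$ and $y\in\R^{d-2}$. Let $\OO=\{(z-2)^2+|y|^2<4\}$. For $y=0$ and small $z\geq0$, we have $\delta=z$. Choose smooth functions as follows:
\begin{itemize}
\item $g$ is even, $2\pi$-periodic and nonincreasing on $[0,\pi]$, with $|g'|\leq1$ and $g(\vartheta)=2-|\vartheta|$ for $\frac12\leq|\vartheta|\leq\frac52$;
\item $\beta\geq0$ is $2\pi$-periodic, vanishes for $1\leq|\vartheta|\leq2$, and equals $1$ on $\supp(g'')$;
\item $\chi$ takes values in $[0,1]$, vanishes for $z\leq\frac1{16}$, and equals $1$ for $z\geq\frac18$.
\end{itemize}
The function $u=\frac13(2z_+)^{3/2}g'(\vartheta)$ belongs to $C^1(\R^d)$. Write $\dot u=u_\vartheta\dot\vartheta+u_z\dot z$, and for a constant $\Lambda>0$ set
\begin{align*}
L_0&=\tfrac12(\dot\vartheta-1)^2+\tfrac12\dot z^2+\tfrac12|\dot y|^2+z\big(1+\Lambda\beta(\vartheta)\big),\\
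L_1&=\tfrac12(\dot\vartheta-1)^2+\tfrac12(\dot z-u_z)^2+\tfrac12|\dot y|^2+\dot u .
\end{align*}
Then $L=(1-\chi(z))L_0+\chi(z)L_1$ is smooth near $\OOO$, because $u$ is smooth for $z>0$. Gluing it to $\frac12|v|^2$ outside a neighborhood of $\OOO$, by a cutoff in $x$, gives a Lagrangian that satisfies \eqref{L}.

On $\OOO$ we have $u_z=\sqrt{2z}\,g'$ and
\begin{align*}
L_0-\dot u={}&\tfrac12(\dot\vartheta-1-u_\vartheta)^2+\tfrac12(\dot z-u_z)^2+\tfrac12|\dot y|^2\\
&+z\big(1-(g')^2\big)+\big(\Lambda z\beta-u_\vartheta-\tfrac12u_\vartheta^2\big).
\end{align*}
Since $|u_\vartheta|\leq Cz\beta$ on $\OOO$, this is nonnegative for large $\Lambda$. Also $L_1\geq\dot u$. Hence $L\geq\dot u$, and every closed measure has nonnegative action.

For $0\leq b\leq\frac12$, consider the admissible periodic curve
\[
\gamma^b:\qquad\vartheta=t,\qquad y=0,\qquad z=\tfrac12\big(g(t)-b\big)_+^2 .
\]
It satisfies $\dot z=u_z$. We check that $L=\dot u$ along it.
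\begin{itemize}
\item If $|t|\leq1$, then $z\geq\frac18$ and $L=L_1=\dot u$.
\item If $1\leq|t|\leq2$, then $\beta=u_\vartheta=0$ and $|g'|=1$, so $L_0=L_1=\dot u$.
\item If $2\leq|t|\leq\pi$, then $z=0$ and $L=L_0=0=\dot u$.
\end{itemize}
So the average $\bar\mu$ over $b$ of the occupation measures of the curves $\gamma^b$ is a Mather measure. These curves coincide for $2\leq|t|\leq\pi$, which gives (ii). At $t=-\frac32$ they fill the segment $0\leq z\leq\frac18$, and there $\dot z=\sqrt{2z}$. This gives (i).
\end{proof}

\section{Mean field games with state constraints}\label{sec:mfg}

\subsection{Assumptions}
We consider a coupling $F:\R^d\times\PP(\OOO)\to\R$ such that
\begin{itemize}
\item[\textbf{(F)}] $F$ is continuous, and the functions $F(\cdot,m)$ are $C^2$, with derivatives of order at most two bounded uniformly in $(x,m)$.
\end{itemize}
No reversibility or monotonicity is assumed, and the minima of $L(\cdot,0)+F(\cdot,m)$ may lie anywhere.

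\subsection{Solutions of constrained ergodic MFG systems}

\begin{definition}[Ergodic solutions]
A triple $(\bar c,\bar u,\bar m)\in\R\times C(\OOO)\times\PP(\OOO)$ is a \emph{solution} of \eqref{eq:MFG} if $\bar u$ is a constrained viscosity solution of the first equation and $\bar m$ is the projection of a Mather measure of $L+F(\cdot,\bar m)$.
\end{definition}

\begin{theorem}[Existence and regularity]\label{thm:erg}
Assume \textup{\textbf{(F)}}. Then \eqref{eq:MFG} has a solution. For every solution, $\bar u$ is differentiable at each point of $\supp(\bar m)$, and $V=D_pH(x,D\bar u)$ satisfies
\[
\int_{\OOO}\la D\varphi,V\ra\,d\bar m=0\qquad\text{for all }\varphi\in C^1(\R^d).
\]
The estimates \eqref{eq:main} hold on $\supp(\bar m)$, with $C=C(\OO,L,F)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mather}, the critical values of the Lagrangians $L+F(\cdot,m)$ are bounded. Hence the speed bound $M$ of Section~\ref{sub:wkam} can be taken independent of $m$. All their Mather measures then belong to the compact convex set $\mathcal C$ of closed measures supported in $\{|v|\leq M\}$.

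We use the fixed point argument of \cite{Car,CCMW}. To $\mu\in\mathcal C$, associate the set of minimizers over $\mathcal C$ of
\[
\mu'\mapsto\int\big(L(x,v)+F(x,\pi\sharp\mu)\big)\,d\mu' .
\]
This map has nonempty convex values and closed graph, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem. Let $\bar m$ be the projection of that fixed point, and take $(\bar c,\bar u)$ from Section~\ref{sub:wkam}.

The other claims follow from Theorem~\ref{thm:graph} and Proposition~\ref{prop:mather}. The constants are uniform because Theorem~\ref{thm:cross} can be applied with $f=F(\cdot,\bar m)$.
\end{proof}

\begin{remark}
Strict monotonicity does not remove the square root. Take the data of Theorem~\ref{thm:example}, let $\bar m=\pi\sharp\bar\mu$, and put
\[
F(x,m)=\int e^{-|x-x'|^2}\,d(m-\bar m)(x').
\]
Then $\bar m$ is the distribution of a solution. If $m$ is the distribution of any solution, comparing its Mather measure with $\bar\mu$ gives $\int F(\cdot,m)\,d(m-\bar m)\leq0$. The Gaussian kernel is strictly positive definite, so $m=\bar m$. Thus every solution has the non-Lipschitz drift of Theorem~\ref{thm:example}.
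\end{remark}

\subsection{Regularity of mild solutions}
Let $u^f\in C(\OOO)$, and let $\Gamma$ be the set of admissible curves on $[0,T]$, with the uniform metric. For $\eta\in\PP(\Gamma)$ with time marginals $m_t$, put $f(t,x)=F(x,m_t)$ and
\[
u^T(t,x)=\inf_{y\in\OOO}\{A_{t,T}(x,y)+u^f(y)\}.
\]
Following \cite{CC}, $\eta$ is a \emph{constrained equilibrium} if each $\gamma\in\supp(\eta)$ minimizes $\mathbb A(\gamma)+u^f(\gamma(T))$ among the admissible curves starting at $\gamma(0)$. The pair $(u^T,m)$ is then a \emph{mild solution}. The following result quantifies the continuity of the drift obtained in \cite{CCC2}.

\begin{theorem}[Regularity of the drift]\label{thm:mild}
Assume \textup{\textbf{(F)}}. Let $\eta$ be a constrained equilibrium and $0<\eps<T/2$. If $t\in[\eps,T-\eps]$ and $x\in\supp(m_t)$, then $u^T(t,\cdot)$ is differentiable at $x$. All curves of $\supp(\eta)$ through $(t,x)$ have velocity $V(t,x)=D_pH(x,-Du^T(t,x))$. For any two such points $(t,x)$ and $(s,y)$,
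\begin{align*}
|D^\tau u^T(t,x)-D^\tau u^T(s,y)|&\leq C\big(|t-s|+|x-y|\big),\\
|V(t,x)-V(s,y)|&\leq C\big(|t-s|+d_*(x,y)\big),
\end{align*}
where $C$ depends only on $\OO$, $L$, $F$, $\|u^f\|_\infty$, $T$ and $\eps$.
\end{theorem}

\begin{proof}
We first bound the speed of $\gamma\in\supp(\eta)$. Comparison with a constant curve gives $\int_0^T|\dot\gamma|^2dt\leq C$. Let $\mathcal H=\la D_vL(\gamma,\dot\gamma),\dot\gamma\ra-L(\gamma,\dot\gamma)$. For $\phi\in C_c^\infty(0,T)$, define $\gamma_\sigma$ by $\gamma_\sigma(t+\sigma\phi(t))=\gamma(t)$. By the quadratic growth of $L$, we may differentiate its action at $\sigma=0$, and we get
\[
\int_0^T\big(\mathcal H\dot\phi+\la D_xf,\dot\gamma\ra\phi\big)\,dt=0 .
\]
So $\mathcal H$ is bounded in $W^{1,1}(0,T)$, and hence uniformly. Since $\mathcal H\geq|\dot\gamma|^2/(2\alpha)-C$, the curves of $\supp(\eta)$ are equi-Lipschitz. Thus $\supp(\eta)$ is compact, and every point of $\supp(m_t)$ is the position at time $t$ of one of its curves.

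Any two of these curves form an optimal pair, because the terminal costs cancel when their final points are exchanged. By dynamic programming, \eqref{eq:sand} holds for $-u^T(t,\cdot)$, so $Du^T(t,\gamma(t))=-p(t)$. Theorem~\ref{thm:cross} on $[t-\eps,t+\eps]$ gives the estimates for two curves at the same time $t$. The general case follows because $\gamma$, $\dot\gamma$, $p$ and $\sqrt z$ are uniformly Lipschitz on $[\eps,T-\eps]$, by Proposition~\ref{prop:nc}.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:nc}}\label{app}

Let $Z=\{t:z(t)=0\}$. For $\xi$ Lipschitz with compact support in $(-T,T)$, put
\[
\mathcal E(\xi)=\int\big(\la D_x\ell,\xi\ra+\la p,\dot\xi\ra\big)\,dt .
\]

\noindent\textbf{I. The reaction as a measure.}
We claim that $\mathcal E(\xi)\geq0$ if $\la n(\gamma),\xi\ra\geq0$ on $Z$. Take a cutoff $0\leq\psi\leq1$ equal to $1$ on $\supp(\xi)$, and let $\xi_\sigma=\xi+\sigma\psi\,n(\gamma)$ with $\sigma>0$. Then $|\xi_\sigma|$ is at most a multiple of $\psi$. Near $Z$ we have $\la n(\gamma),\xi_\sigma\ra\geq\sigma\psi/2$, and elsewhere $z$ has a positive lower bound. So $\gamma+\eps\xi_\sigma$ is admissible for small $\eps>0$, and $\mathcal E(\xi_\sigma)\geq0$. Letting $\sigma\downarrow0$ proves the claim.

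It follows that $\psi\mapsto\mathcal E(\psi\,n(\gamma))$ is represented by a nonnegative Radon measure $\Lambda$ carried by $Z$. It also follows that $\mathcal E(\xi)=\mathcal E(\la n(\gamma),\xi\ra n(\gamma))$. Therefore
\begin{equation}\label{eq:meas}
dp=D_x\ell\,dt-n(\gamma)\,d\Lambda\qquad\text{in }(-T,T).
\end{equation}
In particular, $p$ has one-sided limits.

\smallskip\noindent\textbf{II. The reaction is bounded.}
We have $\dot z=G(\gamma,p)$, where $G=\la n,D_pH\ra$. By \eqref{L},
\begin{equation}\label{eq:mono}
G(x,p-b\,n(x))\leq G(x,p)-b/\alpha,\qquad x\in\partial\OO,\ b\geq0 .
\end{equation}
At $t\in Z\cap(-T,T)$ the height is minimal, so $\dot z(t^-)\leq0\leq\dot z(t^+)$. By \eqref{eq:meas} and \eqref{eq:mono}, $\Lambda$ has no atoms. Hence $\gamma$ is $C^1$, and $\dot z=0$ on $Z\cap(-T,T)$.

Let $s<t$ be two points of this set and $b=\Lambda([s,t])$. Then
\[
p(t)=p(s)-b\,n(\gamma(s))+O\big((1+b)(t-s)\big).
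\]
Since $p$ is bounded, $b\leq C$ whenever $t-s$ is below a fixed small constant. Then \eqref{eq:mono} gives
\[
0=G(\gamma(t),p(t))\leq-b/\alpha+C(t-s).
\]
As $\Lambda$ is carried by $Z$, we get $\Lambda(I)\leq C|I|$ for every short compact interval $I\subset(-T,T)$. This proves \eqref{eq:EL}, and also that $\dot\gamma=D_pH(\gamma,p)$ is $C$-Lipschitz.

\smallskip\noindent\textbf{III. The square root of the height.}
For $|t|,|h|\leq T/2$ we have $0\leq z(t)+h\dot z(t)+Ch^2/2$. Enlarge $C$ so that $|\dot z|\leq CT/2$, and take $h=-\dot z(t)/C$. This gives $\dot z^2\leq2Cz$. The functions $\sqrt{z+\eps}$ are therefore equi-Lipschitz on $[-T/2,T/2]$, and we let $\eps\downarrow0$. \qed

\end{document}
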